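# Beyond Demonstrations: Preferences Make Low-Rank Language Models Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alignment can be posed as learning a target language model (LM) from comparisons that favor the response to which it gives higher probability. Existing guarantees for this problem either leave computation aside or rely on known features. We show that comparisons overcome a computational barrier. Every LM of rank $r$, and hence every hidden Markov model with $r$ states, can be learned in forward KL divergence in polynomial time from independent demonstrations and one non-adaptive batch of comparisons between complete responses. The link between probabilities and preferences may be unknown, and no coverage, boundedness or nondegeneracy condition is needed. Neither signal suffices alone: learning from demonstrations is as hard as learning parity with noise, and learning from comparisons takes exponentially many queries. The main step is a maximum entropy program that turns ordinal judgments on spliced responses into the numerical dependence between prefixes and suffixes. The result extends to arbitrary prompt distributions. Under the Bradley–Terry model of RLHF, a base model that covers the target can replace the demonstrations.

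## 1 Introduction

Language models are usually aligned with two kinds of supervision: demonstrations of good responses, and preferences between pairs of responses [1]. Yun et al. [2] proposed to view alignment as distribution learning. They posit a target LM $\pi^*$ and assume that

$$\mathbb P(a\succ b\mid x)=\frac{\pi^*(a\mid x)^\gamma}{\pi^*(a\mid x)^\gamma+\pi^*(b\mid x)^\gamma}.\tag{1}$$

From this they derive three objectives whose minimizers have forward KL error $O(1/n)$ after $n$ comparisons.

However, these guarantees do not say that a model of long responses can be learned efficiently. First, the estimators optimize over an arbitrary policy class, which can be intractable even for two-state models. Second, the bounds involve a coverage coefficient and constants exponential in the range of $\ln\pi^*$. That range is linear in the response length already for independent biased tokens. Third, the analysis needs the exact form of (1), although the motivating idea is only that likelier responses are preferred.

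The viewpoint also raises a basic puzzle. If the goal is a distribution, then demonstrations from it are statistically sufficient, and it is unclear what preferences add. We therefore ask:

> *Do preferences allow us to learn, in polynomial time, language models that cannot be learned efficiently from demonstrations?*

We answer this for low-rank LMs, a standard class in the computational study of sequence models that contains all hidden Markov models (HMMs). Learning this class from samples is cryptographically hard [3, 4]. Liu and Moitra [5] showed that it is learnable if one can sample continuations of adaptively chosen prefixes. We show that it is enough to ask which of two finished responses is better. See Appendix A for related work.

**Our contributions.**

- **Polynomial-time learning** (Sections 3 and 4). Demonstrations and one batch of comparisons suffice to learn every low-rank LM. The judge only needs an edge over random guessing when one response is noticeably likelier than the other. The output is a standalone autoregressive model.
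- **Prompts and base models** (Section 5). The guarantee extends to arbitrary prompt distributions. With a known Bradley–Terry link, a covering base model can replace the demonstrations. For KL-regularized RLHF, the running time does not depend on the reward range.
- **Lower bounds** (Section 6). Demonstrations with offline preferences are not enough, and neither are adaptive comparisons alone.

**Table 1.** Learning a low-rank LM on responses of length $H$.

| Access | Link | Complexity |
|---|---|---|
| Demonstrations and offline preferences | (1) | Hard under LPN (Prop. 8) |
| Adaptive comparisons only | (1) | $2^{\Omega(H)}$ queries (Prop. 8) |
| Continuations of adaptively chosen prefixes | not used | Polynomial [5] |
| **Demonstrations and one batch of comparisons** | **unknown** | **Polynomial (Thm. 5)** |
| Covering base model and comparisons | Bradley–Terry, as in RLHF | Polynomial (Thm. 7) |

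Our results concern learnability. The polynomials have large degree, and we have not tried to optimize them.

## 2 Preliminaries

**Low-rank language models.** Responses lie in $\mathcal A=\Sigma^H$, where $|\Sigma|=V\ge2$. Until Section 5 we fix one prompt and omit it. A *demonstration* is an independent sample from $\pi^*$. An *efficient LM* is a polynomial-size description from which next-token probabilities can be computed in deterministic polynomial time, with no further queries.

**Assumption 1** (Rank). For every $0\le t\le H$, the matrix $(\pi^*(hf))_{h\in\Sigma^t,\,f\in\Sigma^{H-t}}$ has rank at most $r$.

This holds for every HMM with $r$ states, including time-inhomogeneous ones.

**Our preference model.** A comparison query presents two distinct responses and returns a winner, independently of other queries.

**Assumption 2** ($(\tau,\kappa)$-judge). There is a distribution $\pi^\circ$ with $\mathrm{TV}(\pi^\circ,\pi^*)\le\tau$ such that

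$$\pi^\circ(a)>e^\tau\pi^\circ(b)\quad\Longrightarrow\quad\mathbb P(a\succ b)\ge\tfrac12+\kappa .$$

**How does this compare with Bradley–Terry?** Model (1) satisfies Assumption 2 for every $\tau>0$, with $\pi^\circ=\pi^*$ and $\kappa=\min\{\gamma\tau,1\}/5$. The assumption also covers probit links, noiseless judges, mixtures of annotators with different $\gamma$, and noise that depends on the pair. Preferences among near ties may be cyclic.

**Theoretical setup.** Let $\alpha(h)$ be the probability under $\pi^*$ that a response begins with $h$, and $\omega(f)$ the probability that it ends with $f$. Whenever these are positive, define

$$K(h,f)=\frac{\pi^*(hf)}{\alpha(h)\,\omega(f)},\qquad J(h,o,f)=\frac{\pi^*(hof)}{\alpha(h)\,\omega(f)}.\tag{2}$$

Here $o\in\Sigma$, and the lengths of the arguments add up to $H$. These kernels describe how a suffix depends on a prefix.

For accuracy $\varepsilon\in(0,1]$, put $S=\lceil c_0rHV/\varepsilon\rceil$, where $c_0$ is a large absolute constant, and set

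$$\lambda=S^{-1},\quad m=S^2,\quad \eta=S^{-33},\quad N=S^{67},\quad n=S^{134},\quad\tau=S^{-100}.\tag{3}$$

In particular, $V^He^{-S}\le\eta$. We write $(y)_\lambda=\max\{y,\lambda\}$. The notation $O(\cdot)$ hides absolute constants that do not depend on $c_0$.

## 3 Preference Calibration Approach

It is tempting to estimate $\pi^*(a)$ from win rates. This fails even under (1). If $\pi^*$ mixes a point mass with the uniform distribution, the point mass wins essentially every comparison, whatever its weight. With an unknown link, even moderate ratios cannot be read off. We instead estimate the kernels (2) directly.

**Scores.** We decide each comparison by a majority of $O(\kappa^{-2}\ln S)$ votes. Write $T(a,b)=1$ if $a$ wins and $T(a,b)=0$ otherwise, with $T(a,a)=1$. Call this tournament *consistent* if $T(a,b)=1$ implies $\pi^\circ(b)\le e^\tau\pi^\circ(a)$. In this section we fix a consistent $T$. Voting errors are handled in the proof of Theorem 5.

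Draw demonstrations $b^1,\dots,b^N$, called anchors, and define the score

$$s(a)=\sum_{j=1}^NT(a,b^j).$$

**Proposition 3.** *There is a function $g:\{0,\dots,N\}\to[-S,0]$, depending on the anchors, such that $\mathbb E\sum_a|\pi^*(a)-e^{g(s(a))}|\le7\eta$.*

The learner does not know $g$ and never estimates it.

**Splicing.** Draw further demonstrations $u^i,v^i,w^i$ for $i\in[n]$. For each $t\in[H]$ we build two tables, both with columns $f_j=v^j_{>t}$.

- The table for $J$ has rows $h_i=u^i_{<t}$ and middle tokens $o\in\Sigma$.
- The table for $K$ has rows $h_i=u^i_{\le t}$ and a single, empty middle token.

In either case, let $J_{ioj}$ denote the true kernel value. We score every splice $h_iof_j$ and every $w^l$. These are all the comparisons that the algorithm makes, and none depends on the outcome of another.

**Maximum entropy.** For an array $M=(M_{ioj})$, let $\operatorname{av}(M)=n^{-2}\sum_{i,o,j}M_{ioj}$. Let $A(M)$ be the vector that lists the mass of $n^{-2}M$ in each row $i$, in each column $j$, and on each score level $\{s(h_iof_j)=k\}$. Let $y$ list the corresponding targets: $1/n$ for rows and columns, and the fraction of the $w^l$ with score $k$ for level $k$. We minimize the convex function

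$$\mathcal L(M)=\operatorname{av}(M\ln M-M)+S\,\|A(M)-y\|_1\quad\text{over }0\le M\le e^{2S}.\tag{4}$$

Let $\widehat M$ be a minimizer up to additive error $\eta$, computed in polynomial time by the ellipsoid method. Thus we reweight the splices as little as possible, keeping both marginals, until they score like real demonstrations.

**Convergence guarantee.** All proofs are in Appendix B.

**Theorem 4.** *For each of the $2H$ tables, $\mathbb E\operatorname{av}(|\widehat M-J|)\le20S^{-16}$.*

**Why is ordinal information enough?** By Proposition 3,

$$\ln J(h,o,f)\approx g(s(hof))-\ln\alpha(h)-\ln\omega(f).$$

None of the three terms is known, but they have exactly the form of Lagrange multipliers for the three groups of constraints in (4). The true kernel also nearly satisfies these constraints, because rank $r$ bounds its second moment by $r$. It is therefore close to the maximum entropy solution. The magnitude of the log-probabilities enters only through the size of the multipliers, so its cost is polynomial.

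## 4 Reverse KL Projection Approach

The tables describe only the sampled prefixes. To generate text, we represent a new prefix as a combination of sampled ones and update this combination after each token. Following Liu and Moitra [5], we use a projection in relative entropy to keep the update stable.

**The learned model.** Choose a uniformly random set $I\subset[n]$ of size $m$, independent of everything else. Define vectors in $\mathbb R^m$ by

$$\phi_t(f)=\big(K(u^i_{\le t},f)\big)_{i\in I},\qquad\psi_t(o,f)=\big(J(u^i_{<t},o,f)\big)_{i\in I}.$$

Section 3 provides estimates $\hat\phi_{tj}$ and $\hat\psi_{toj}$ of their values at $f=v^j_{>t}$. These estimates are the parameters of our model.

The state $z$ lies in a dyadic grid $\mathcal Z\subset[-1,1]^m$ with $O(S)$ bits per coordinate, and starts at $(1,0,\dots,0)$. At position $t$, in state $z$, the next-token distribution is

$$\hat\pi(o\mid h)=\frac{c_o}{\sum_{o'}c_{o'}},\qquad c_o=\min\Big\{1,\ \frac1n\sum_j(z^\top\hat\psi_{toj})_\lambda\Big\}.\tag{5}$$

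After token $o$, the new state approximately minimizes

$$F(z')=\frac1n\sum_j\Big[\Psi(z'^\top\hat\phi_{tj})-z'^\top\hat\phi_{tj}\,\ln\frac{(z^\top\hat\psi_{toj})_\lambda}{c_o}\Big],\qquad\Psi'(y)=\ln\,(y)_\lambda .$$

Up to a constant and the floor $\lambda$, this is the empirical reverse KL divergence from the new prediction of the suffix to the old prediction conditioned on $o$. We use a deterministic solver that returns $z'\in\mathcal Z$ with

$$\nabla F(z')^\top(z'-z^\star)\le\lambda\quad\text{for all }z^\star\in[-1,1]^m.\tag{6}$$

**Convergence guarantee.** The following is our main result.

**Theorem 5.** *There are an absolute constant $c$ and an algorithm with the following property. Suppose Assumptions 1 and 2 hold with $\tau\le(rHV/\varepsilon)^{-c}$. Given $r,\kappa,\varepsilon,\delta$, the algorithm draws demonstrations, submits one non-adaptive batch of comparisons, and outputs an efficient LM $\hat\pi$ such that*

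$$\mathrm{KL}(\pi^*\Vert\hat\pi)\le\varepsilon$$

*with probability at least $1-\delta$. Its running time is $\mathrm{poly}(r,H,V,1/\varepsilon,1/\kappa,\ln(1/\delta))$.*

Under (1), the condition on $\tau$ is automatic. The running time is then $\mathrm{poly}(r,H,V,1/\varepsilon,1/\gamma,\ln(1/\delta))$, and only a lower bound on $\gamma$ is needed.

**Why does reverse KL give a forward KL bound?** Projecting onto a convex set in reverse KL does not increase the forward KL from any point of the set. For most prefixes, the true conditional distribution of the suffix lies in the set represented by our states. The errors therefore add over the $H$ positions.

**Relation to conditional sampling.** An oracle for continuations of prefixes supplies demonstrations. Its cached next-token frequencies also give exact access to a distribution close to $\pi^*$ [5], and hence a judge. So Theorem 5 implies the polynomial-time learnability proved in [5].

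## 5 Prompts and Base Models

**Arbitrary prompt distributions.** Let prompts $x\in\Sigma^H$ follow an unknown distribution $\mathcal D$. We now require that $xa\mapsto\pi^*(a\mid x)$ have rank at most $r$ at every cut of the string $xa$. This holds for any probabilistic machine with $r$ states that reads $x$ and then emits $a$. The learner can sample from $\mathcal D$ and request demonstrations for prompts of its choice.

**Theorem 6.** *Suppose this rank condition holds, and Assumption 2 holds for each prompt with $\tau\le(rHV/\varepsilon)^{-c'}$, where $c'$ is an absolute constant. In time $\mathrm{poly}(r,H,V,1/\varepsilon,1/\kappa,\ln(1/\delta))$, one can find an efficient LM such that, with probability at least $1-\delta$,*

$$\mathbb E_{x\sim\mathcal D}\big[\mathrm{KL}(\pi^*(x)\Vert\hat\pi(x))\big]\le\varepsilon .$$

*Every comparison is between two responses to the same prompt, drawn from $\mathcal D$.*

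**Learning without demonstrations.** With an unknown link, comparisons cannot distinguish $\pi^*$ from its tempered versions. With a known link, a base model can take the place of the demonstrations.

**Theorem 7.** *Let $\pi_0$ be a model that we can sample and evaluate, with $\pi^*\le C\pi_0$ pointwise. Let $\gamma\in(0,1]$, and suppose one of the following holds.*

*(a) Preferences follow (1), $\pi^*>0$, and $(\pi^*(a)/\pi^*(b))^\gamma\le\Lambda$ whenever $a,b$ differ in one token.*

*(b) Preferences follow $\mathbb P(a\succ b)=1/(1+e^{R^*(b)-R^*(a)})$, and $\pi^*\propto\pi_0e^{R^*/\gamma}$ is the KL-regularized RLHF solution. In this case set $\Lambda=1$.*

*Then, under Assumption 1 and given these parameters, the accuracy guarantee of Theorem 5 is attained with adaptive comparisons and no demonstrations, in time $\mathrm{poly}(r,H,V,C,\Lambda,1/\gamma,1/\varepsilon,\ln(1/\delta))$. The same is true of Theorem 6 if the conditions hold for every prompt.*

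In (a), an HMM with emission probabilities at least $p_{\min}$ has $\Lambda\le p_{\min}^{-\gamma}$ at every length. In (b), Assumption 1 holds, for example, if $\pi_0$ is an HMM and $R^*$ is accumulated along the run of an unknown deterministic automaton. The rank is then at most the product of the two state counts.

## 6 Lower Bounds

The learning parity with noise (LPN) assumption that we use says that no polynomial-time algorithm recovers a parity from uniform examples whose labels are flipped with probability $1/4$.

**Proposition 8.** *Let $V=r=2$, and let preferences follow (1) with $\gamma=1$.*

*(i) Under LPN, no polynomial-time learner outputs an efficient LM with KL error at most $0.01$, with probability $2/3$, from demonstrations and labeled pairs of independent uniform responses. This holds even if $2^H\pi^*\in[1/2,3/2]$.*

*(ii) A learner that makes $q$ comparisons and sees nothing else has worst-case expected TV error at least $1/2-2(q+1)\,0.99^H$. This holds even if $\Lambda=2$.*

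*(iii) Without demonstrations or a bound on $\Lambda$, expected TV error $1/8$ requires $\Omega(2^H)$ comparisons, even given a base model with $C=3/2$.*

The instance in (i) satisfies the assumptions of [2] with constant coverage, constant reward range and $\ln|\Pi|\le H$. So their estimators need few samples on it but, under LPN, cannot be computed in polynomial time. On the same instance a fair coin is a $(\ln3,1/2)$-judge, so Theorem 5 needs some restriction on $\tau$.

## 7 Conclusion

Demonstrations and ordinal preferences together make every low-rank LM learnable in polynomial time. Demonstrations show where the probability lies, and comparisons show which prefixes and suffixes fit together. It remains open whether a polynomial-time learner can reach the $1/n$ rate, whether $\tau$ can depend on $\varepsilon$ alone, and whether the result extends to models of low logit rank [7].

## References

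[1] L. Ouyang et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.

[2] J. Yun, J. Kim, J. Park, J. Kim, J. J. Ryu, J. Cho, K.-S. Jun. Beyond RLHF: A unified theoretical framework of alignment. arXiv:2506.01523.

[3] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. STOC, 1994.

[4] E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. STOC, 2005.

[5] A. Liu, A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536.

[6] S. Kakade, A. Krishnamurthy, G. Mahajan, C. Zhang. Learning hidden Markov models using conditional samples. arXiv:2302.14753.

[7] N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892.

[8] V. Dumoulin, D. Johnson, P. S. Castro, H. Larochelle, Y. Dauphin. A density estimation perspective on learning from pairwise human preferences. arXiv:2311.14115.

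[9] J. Kim, J. Yun, J. D. Lee, K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421.

[10] D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.

[11] M. Chen, Y. Chen, W. Sun, X. Zhang. Avoiding exp(R) scaling in RLHF through preference-based exploration. arXiv:2502.00666.

[12] M. Jourdan, G. Yüce, N. Flammarion. Learning parametric distributions from samples and preferences. ICML, 2025.

[13] C. Canonne, D. Ron, R. Servedio. Testing probability distributions using conditional samples. SIAM J. Comput., 2015.

[14] F. Chierichetti et al. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423.

[15] M. Ajtai, V. Feldman, A. Hassidim, J. Nelson. Sorting and selection with imprecise comparisons. ICALP, 2009.

[16] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab., 1975.

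[17] M. Dudík, S. Phillips, R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. JMLR, 2007.

[18] A. Galichon, B. Salanié. Cupid's invisible hand: Social surplus and identification in matching models. Rev. Econ. Stud., 2022.

[19] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

# Appendix

## A Related Work

**Alignment as distribution learning.** This viewpoint appears in [8, 2]. Kim et al. [9] analyze on-policy preference learning, and Foster et al. [10] give efficient exploration algorithms. The algorithmic results of both center on linear softmax policies with known features. Chen et al. [11] remove the exponential dependence on the reward range from the sample complexity of online RLHF. In our setting the latent representation is unknown, and finding it is the computational difficulty.

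**Samples and comparisons.** Jourdan et al. [12] study the statistical gain from adding likelihood-based preferences to samples in parametric families. Demonstrations together with (1) at $\gamma=1$ are essentially the pair-conditional oracle of [13]. Algorithms for unstructured choice models, such as [14], take time polynomial in the domain size, which here is $V^H$. Assumption 2 is a noisy version of the imprecise comparisons of [15].

**Learning low-rank models.** Kakade et al. [6] learn low-rank models from exact conditional probabilities, and from conditional samples under a fidelity condition. Liu and Moitra [5], the work closest to ours, remove that condition. Golowich et al. [7] learn models of low logit rank from logit queries. All of these oracles give numerical information about conditional distributions.

**Techniques.** Section 4 adapts from [5] the use of barycentric spanners [19] and truncated KL projections. We analyze the projection with suffixes taken from demonstrations and with kernels that are accurate only on average, which is what permits a single batch of queries. Program (4) builds on classical maximum entropy duality [16, 17] and resembles moment matching in matching markets [18]. Its use to calibrate ordinal judgments is, to our knowledge, new. The proof of Theorem 6 adapts the linear program and growing test sets of [7]. Proposition 8(i) uses the parity instance of [3, 4].

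## B Theoretical Guarantees

### B.1 Auxiliary Lemmas

Let $d(x,y)=x\ln(x/y)-x+y\ge0$, with $d(0,y)=y$. This function is homogeneous of degree one, and

$$d(x,y')\le d(x,y)+y'-y\ \ \text{ for }y'\ge y,\qquad|x-y|\le d(x,y)+2\sqrt{y\,d(x,y)}.\tag{7}$$

The second inequality follows from $d(x,y)\ge(\sqrt x-\sqrt y)^2$.

**Lemma 9.** *For either type of table, let $\bar J(h,f)=\sum_oJ(h,o,f)$, and draw $h\sim\alpha$ and $f\sim\omega$ independently. Then $\mathbb E[\bar J\mid h]=\mathbb E[\bar J\mid f]=1$ and $\mathbb E\bar J^2\le r$.*

*Proof.* The identities follow from (2). The matrix $\pi^*(hf)/\sqrt{\alpha(h)\omega(f)}$ has rank at most $r$, and its operator norm is at most $1$ by Cauchy–Schwarz. Its squared Frobenius norm is $\mathbb EK^2$, which is therefore at most $r$. For the other type of table, $\bar J(h,f)=\sum_o\pi^*(o\mid h)K(ho,f)$, and Jensen's inequality applies. ∎

Call a vector *spanned* by $X_1,\dots,X_m$ if it equals $\sum_iz_iX_i$ for some $z\in[-1,1]^m$.

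**Lemma 10.** *If $X_0,\dots,X_m$ are i.i.d. in a space of dimension at most $r$, then $X_0$ is spanned by the others with probability at least $1-r/(m+1)$.*

*Proof.* Among the $m+1$ vectors, choose a basis of their linear span with the largest absolute determinant. By Cramer's rule, every remaining vector is spanned by this basis. So at most $r$ indices fail, and exchangeability gives the claim. ∎

We also use the following standard consequence of symmetrization and Massart's finite class lemma. If $\mathcal F$ is a finite class of functions bounded in absolute value by an envelope $Y$, and $f_1,\dots,f_n$ are i.i.d., then

$$\mathbb E\max_{G\in\mathcal F}\Big|\frac1n\sum_jG(f_j)-\mathbb EG\Big|\le\sqrt{8\ln(2|\mathcal F|)\,\mathbb EY^2/n}.\tag{8}$$

### B.2 Proofs for Section 3

*Proof of Proposition 3.* Let $p_1\le\dots\le p_N$ be the sorted values $\pi^\circ(b^j)$, and put $p_0=0$. Define $G(a)=e^{-\tau}p_{s(a)}$. A response with $k\ge1$ wins beats an anchor of value at least $p_k$. By consistency, $G\le\pi^\circ$ everywhere.

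Suppose first that $a,b^1,\dots,b^N$ are i.i.d. from $\pi^\circ$. Divide $[-S,0]$ into $S/\eta$ bins of width $\eta$, and assign responses to bins according to $\ln\pi^\circ$. The probability that $a$ has no bin is at most $V^He^{-S}\le\eta$. In each bin, at most one of the $N+1$ draws beats no other draw in that bin. By exchangeability, $a$ beats an anchor in its own bin except with probability

$$\eta+\frac{S/\eta}{N+1}\le2\eta .$$

Assume that it does. Let $k_0$ count the anchors of value below $e^{-\eta}\pi^\circ(a)$. Since $\tau\le\eta$, the response $a$ beats all of them, and none lies in its bin. Hence $s(a)\ge k_0+1$, which gives $G(a)\ge e^{-2\eta}\pi^\circ(a)$. It follows that $\mathbb E\|\pi^\circ-G\|_1\le4\eta$.

Since $\|\pi^\circ-G\|_1\in[0,1]$, drawing the anchors from $\pi^*$ changes this expectation by at most $N\tau=\eta$. Set $g(k)=\max\{-S,\ln p_k-\tau\}$. The floor costs at most $V^He^{-S}\le\eta$, and replacing $\pi^\circ$ by $\pi^*$ costs at most $2\tau\le\eta$. The total is $7\eta$. ∎

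*Proof of Theorem 4.* Define a reference array $W$ by

$$\ln W_{ioj}=g(s(h_iof_j))+\min\{S,-\ln\alpha(h_i)\}+\min\{S,-\ln\omega(f_j)\}.$$

It is feasible for (4).

**Step 1: $W$ is close to $J$.** We have $\alpha(h)\omega(f)W=\chi\, e^{g(s(hof))}$, where $\chi\in[0,1]$, and $\chi=1$ unless $\alpha(h)<e^{-S}$ or $\omega(f)<e^{-S}$. Each exception has $\pi^*$-probability at most $\eta$. Averaging over rows and columns and applying Proposition 3 gives

$$\mathbb E\operatorname{av}(|W-J|)\le7\eta+2\eta=9\eta.\tag{9}$$

**Step 2: $W$ nearly satisfies the constraints.** Condition on the anchors. By Lemma 9, the row part and the column part of $\|A(J)-y\|_1$ each have expectation at most $\sqrt{r/n}$.

For level $k$, put $\bar J_k(h,f)=\sum_oJ(h,o,f)\mathbf 1\{s(hof)=k\}$. The corresponding entry of $A(J)$ is $n^{-2}\sum_{i,j}\bar J_k(h_i,f_j)$, whose mean is $\pi^*(s=k)$. Terms that share neither a row nor a column are independent, so its variance is at most $2\mathbb E\bar J_k^2/n$. Moreover, $\sum_k\mathbb E\bar J_k^2\le\mathbb E\bar J^2\le r$.

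By Cauchy–Schwarz, the expected deviations of these entries from $\pi^*(s=k)$ sum to at most $\sqrt{2(N+1)r/n}$. For the empirical frequencies in $y$, the corresponding sum is at most $\sqrt{(N+1)/n}$. Since $(N+1)r/n\le\eta^2$, we obtain $\mathbb E\|A(J)-y\|_1\le5\eta$. Each cell contributes to three entries of $A$, so (9) gives

$$\mathbb E\|A(W)-y\|_1\le27\eta+5\eta=32\eta.\tag{10}$$

**Step 3: $\widehat M$ is close to $W$.** By the form of $\ln W$, there is a vector $\vartheta$ with $\|\vartheta\|_\infty\le S$ such that $\operatorname{av}(M\ln W)=\vartheta^\top A(M)$ for every $M$. Write $D=\operatorname{av}(d(\widehat M,W))$. Then

$$\begin{aligned}\eta&\ge\mathcal L(\widehat M)-\mathcal L(W)\\&=D+\vartheta^\top\big(A(\widehat M)-A(W)\big)+S\|A(\widehat M)-y\|_1-S\|A(W)-y\|_1\\&\ge D-2S\|A(W)-y\|_1 .\end{aligned}$$

Thus $\mathbb ED\le65S\eta$ by (10). Also $\mathbb E\operatorname{av}(W)\le1+9\eta$ by (9) and Lemma 9. Combining (7), Cauchy–Schwarz and (9),

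$$\mathbb E\operatorname{av}(|\widehat M-J|)\le9\eta+65S\eta+2\sqrt{(1+9\eta)\,65S\eta}\le20S^{-16}.\qquad∎$$

### B.3 Proofs for Section 4

We first check that (6) can be achieved. The function $F$ is convex, and its gradient is bounded and $\Gamma$-Lipschitz with constants $e^{O(S)}$. If $z'$ is $\epsilon'$-optimal on the cube, comparison with $z'+\theta(z^\star-z')$ gives

$$\nabla F(z')^\top(z'-z^\star)\le\epsilon'/\theta+2\Gamma m\theta\qquad(0<\theta\le1).$$

So it suffices to solve to accuracy $e^{-O(S)}$ and round to $O(S)$ bits, which takes polynomial time. In particular, $\ln|\mathcal Z|=O(S^3)$.

Let $\mathcal G$ be the event that $\pi^*(u^i)\ge e^{-S}$ for all $i\in I$. It fails with probability at most $m\eta$. On $\mathcal G$, the entries of $\phi_t$ and $\psi_t$ are at most $e^S$. The estimated entries are always at most $e^{2S}$. Hence, on $\mathcal G$, the logarithms in (11) below and their estimated versions have absolute value at most $3S$.

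For $z\in\mathcal Z$, $o\in\Sigma$ and $i\in I$, consider the three functions

$$(z^\top\psi_t(o,f))_\lambda,\qquad\phi_{t,i}(f)\ln\,(z^\top\phi_t(f))_\lambda,\qquad\phi_{t,i}(f)\ln\,(z^\top\psi_t(o,f))_\lambda.\tag{11}$$

Let $\zeta_t$ be the largest absolute difference between the mean of such a function under $f\sim\omega$ and its average over $j$ computed from $\hat\phi_{tj},\hat\psi_{toj}$.

**Lemma 11.** *For a fixed consistent tournament, $\mathbb E[\zeta_t\mathbf 1_{\mathcal G}]=O(S^{-3})$.*

*Proof.* Drop the index $t$, and define

$$Y(f)=1+\|\phi(f)\|_1+\sum_o\|\psi(o,f)\|_1,\qquad\Delta_j=\|\hat\phi_j-\phi(f_j)\|_1+\sum_o\|\hat\psi_{oj}-\psi(o,f_j)\|_1 .$$

Lemma 9 gives $(\mathbb EY^2)^{1/2}\le1+2m\sqrt r\le3S^{5/2}$. Since $I$ is an independent uniform subset, Theorem 4 gives $n^{-1}\sum_j\mathbb E\Delta_j\le40S^{-14}$.

The map $y\mapsto\ln\,(y)_\lambda$ is $S$-Lipschitz. On $\mathcal G$, replacing the estimates by the true values therefore changes the $j$th summand by at most

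$$3S\Delta_j+Y(f_j)\min\{6S,S\Delta_j\}\le3S\Delta_j+3S\,Y(f_j)\sqrt{\Delta_j},$$

uniformly in $z,o,i$. By Cauchy–Schwarz, the expected average of this bound is $O(S^{-7/2})$.

It remains to bound the sampling error for the true functions. Condition on $I$ and the rows, with $\mathcal G$ holding. The $f_j$ are then i.i.d. from $\omega$, and the functions (11) have envelope $3SY$. Applying (8) and averaging over the rows gives $O(S\cdot S^{5/2}\cdot S^{3/2}/\sqrt n)=O(S^{-3})$. ∎

For a prefix $h$ of length $t$ with $\alpha(h)>0$, let $z(h)$ be the state reached after reading it. Define the potential

$$\Phi(h)=\mathbb E_{f\sim\omega}\,d\big(K(h,f),\,(z(h)^\top\phi_t(f))_\lambda\big)\ge0.$$

Since $\phi_0$ is the all-ones vector, $\Phi(\emptyset)=0$. Call $h$ *exceptional* if $K(h,\cdot)$ is not spanned by the coordinates of $\phi_t$.

**Lemma 12.** *Assume $\mathcal G$. Let $|h|=t-1$ and $\alpha(h)>0$, and write $p_o=\pi^*(o\mid h)$. Then*

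$$\mathrm{KL}\big(p\,\Vert\,\hat\pi(\cdot\mid h)\big)+\sum_op_o\Phi(ho)\le\Phi(h)+(V+1)\lambda+8S^2\zeta_t+7S\sum_{o:\ ho\text{ exceptional}}p_o .$$

*Proof.* Put $z=z(h)$, $K_o=K(ho,\cdot)$ and $U_o=(z^\top\psi_t(o,\cdot))_\lambda$. Expectations are over suffixes $f\sim\omega$ of length $H-t$. Terms multiplied by $p_o=0$ are zero.

**Step 1: Conditioning on the token.** Let $\beta=\omega(of)/\omega(f)\in[0,1]$. When $\beta>0$, (2) gives

$$\beta K(h,of)=p_oK_o(f),\qquad\beta\,(z^\top\phi_{t-1}(of))_\lambda=\max\{z^\top\psi_t(o,f),\beta\lambda\}\in[U_o(f)-\lambda,\,U_o(f)].$$

When $\beta=0$, we have $d(p_oK_o(f),U_o(f))=d(0,\lambda)=\lambda$. Homogeneity of $d$ and (7) now give

$$\sum_o\mathbb E\,d(p_oK_o,U_o)\le\Phi(h)+V\lambda.\tag{12}$$

Put $\bar U_o=U_o/c_o$. Since $\mathbb EK_o=1$, expanding $d$ shows that

$$\mathbb E\,d(p_oK_o,U_o)=p_o\,\mathbb E\,d(K_o,\bar U_o)+p_o\ln\frac{p_o}{c_o}+\Big(1-\frac{p_o}{c_o}\Big)\mathbb EU_o .$$

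Let $C_o$ be the average inside the minimum in (5). Then $|C_o-\mathbb EU_o|\le\zeta_t$ and $c_o=\min\{1,C_o\}\ge\lambda$. Whether $C_o\le1$ or $C_o>1$, we have $(1-p_o/c_o)C_o\ge c_o-p_o$. So the last term above is at least $c_o-p_o-(1+Sp_o)\zeta_t$.

With $Z=\sum_oc_o$, we have $\sum_od(p_o,c_o)=\mathrm{KL}(p\Vert c/Z)+Z-1-\ln Z\ge\mathrm{KL}(p\Vert c/Z)$. Substituting into (12),

$$\mathrm{KL}\big(p\,\Vert\,\hat\pi(\cdot\mid h)\big)+\sum_op_o\,\mathbb E\,d(K_o,\bar U_o)\le\Phi(h)+V\lambda+2S\zeta_t.\tag{13}$$

**Step 2: Projecting.** Fix $o$ with $p_o>0$. Put $z'=z(ho)$, $k=(z'^\top\phi_t)_\lambda$ and $\ell=\ln(k/\bar U_o)$, so that $|\ell|\le7S$. Then

$$\Phi(ho)-\mathbb E\,d(K_o,\bar U_o)=\mathbb E[(k-K_o)\ell]-\mathbb E\,d(k,\bar U_o)\le\mathbb E[(z'^\top\phi_t-K_o)\ell].\tag{14}$$

For the inequality, note that $k>z'^\top\phi_t$ only where $k=\lambda\le\bar U_o$, and there $\ell\le0$.

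Next, $\|\mathbb E[\phi_t\ell]-\nabla F(z')\|_\infty\le3\zeta_t$. Indeed, $\ell=\ln k-\ln U_o+\ln c_o$. The first two terms correspond to functions in (11). The third is controlled by the second function in (11) at $z=0$, because $|\ln c_o|\le|\ln\lambda|$. Together with (6), this gives

$$(z'-z^\star)^\top\mathbb E[\phi_t\ell]\le\lambda+6m\zeta_t\qquad\text{for all }z^\star\in[-1,1]^m .$$

If $ho$ is not exceptional, choose $z^\star$ with $K_o=z^{\star\top}\phi_t$. Then (14) is at most $\lambda+6m\zeta_t$. Otherwise choose $z^\star=0$, at an additional cost of $\mathbb E[K_o|\ell|]\le7S$. Averaging over $o$ and adding (13) proves the lemma. ∎

*Proof of Theorem 5.* Choose $c$ so that $(rHV/\varepsilon)^{-c}\le S^{-100}$. Assumption 2 only becomes weaker as $\tau$ grows, so it holds with the value in (3).

Imagine drawing the majority votes for all pairs in advance and reversing every outcome that violates consistency. This defines a consistent tournament that is independent of the demonstrations. The algorithm inspects $\mathrm{poly}(S)$ pairs, chosen independently of the votes. By Hoeffding's inequality, it encounters a reversed pair with probability at most $\eta$. We may therefore analyze the run that uses the consistent tournament.

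Average Lemma 12 over $h\sim\alpha$ and sum over $t$. The potentials telescope, and the chain rule gives, on $\mathcal G$,

$$\mathrm{KL}(\pi^*\Vert\hat\pi)\le\sum_{t=1}^H\big[(V+1)\lambda+8S^2\zeta_t+7S\rho_t\big],$$

where $\rho_t$ is the mass of the exceptional prefixes of length $t$. Lemma 10 gives $\mathbb E\rho_t\le r/S^2$, and Lemma 11 bounds $\zeta_t$.

By (5), every next-token probability is at least $\lambda/V$. The log-loss of every response is thus at most $H\ln(VS)\le S^2$, which also bounds the KL error on the failure events. Altogether,

$$\mathbb E\,\mathrm{KL}(\pi^*\Vert\hat\pi)\le O(rHV/S)+(m+1)\eta S^2\le\varepsilon/4$$

for large $c_0$.

By Markov's inequality, a run has error at most $\varepsilon/2$ with probability at least $1/2$. Perform $O(\ln(2/\delta))$ independent runs in parallel. Estimate their log-losses to within $\varepsilon/4$ on fresh demonstrations, and return the best model. ∎

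### B.4 Proofs for Section 5

*Proof of Theorem 6.* In this proof we reset $m=S^3$ and $\eta=S^{-9}$, and put $\theta=S^{-2}$. Each $\pi^*(x)$ satisfies Assumption 1. By Theorem 5 and Pinsker's inequality, for any sampled prompt $x$ we can learn an efficient LM $q_x$ with $\|q_x-\pi^*(x)\|_1\le\eta$. We choose confidence levels so that all these models, and all the estimates below, are accurate except with total probability $S^{-2}$.

**Prediction.** Draw $x^1,\dots,x^m\sim\mathcal D$ and learn each $q_{x^i}$. A *test at level $t$* is a pair $e=(y,\chi)$ with $y\in\Sigma^{H-t}$ and $\chi:\mathcal A\to[-1,1]$. For $h\in\Sigma^t$, put

$$P_h(e)=\mathbb E_{a\sim\pi^*(hy)}\chi(a).$$

These functions are bounded by $1$ and lie in a space of dimension at most $r$. We maintain a list of tests at each level, initially empty. For every listed test, we use demonstrations to estimate $P_h(e)$ to within $\eta$ for all $h$ of the form $x^i_{<t}o$.

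Given a prompt $x$, set $z_0=(1,0,\dots,0)$. Use linear programming to find $z_1,\dots,z_H\in[-1,1]^m$ such that the estimated value of

$$D_t=\sum_iz_{t-1,i}P_{x^i_{<t}x_t}-\sum_iz_{t,i}P_{x^i_{\le t}}$$

has magnitude at most $2m\eta$ on every listed test at level $t$. Predict the signed measure $\nu_x=\sum_iz_{H,i}q_{x^i}$, or $\nu_x=0$ if the program is infeasible.

If every $P_{x_{\le t}}$ is spanned by the $P_{x^i_{\le t}}$, then the spanning coefficients make every $D_t$ zero, and the program is feasible. By Lemma 10, spanning fails with probability at most $Hr/(m+1)\le S^{-2}$.

**Training.** In each of $S^5$ rounds, draw $x\sim\mathcal D$, compute $\nu_x$ and learn $q_x$. If the program is feasible, let $\chi=\operatorname{sign}(q_x-\nu_x)$ and add $(x_{>t},\chi)$ to the list at every level $t$.

Call a feasible round a *mistake* if $\|q_x-\nu_x\|_1>\theta$. In such a round, telescoping gives

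$$\sum_tD_t(x_{>t},\chi)=\Big\langle\chi,\ \pi^*(x)-\sum_iz_{H,i}\pi^*(x^i)\Big\rangle>\theta-(m+1)\eta\ge\theta/2 .$$

So some $D_t$ exceeds $S^{-3}$ on the new test, and we charge the mistake to that level. This $D_t$ has magnitude at most $4m\eta=4S^{-6}$ on earlier tests, and at most $2m$ on all tests.

Suppose one level is charged $S^2$ times, and consider the $2^{S^2}$ subset sums of the corresponding functions. They have supremum norm at most $2S^5$. Any two differ by at least $S^{-3}-S^2\cdot4S^{-6}\ge S^{-3}/2$, as we see by evaluating at the test of the earliest round where the subsets differ. Comparing volumes in dimension at most $r$ gives $2^{S^2}\le(1+8S^8)^r$, which is false for large $c_0$. Hence there are fewer than $HS^2\le S^3$ mistakes.

Return the predictor used in a uniformly random round. Over the training and a fresh prompt, it satisfies $\|\pi^*(x)-\nu_x\|_1\le2\theta$ except with probability $3S^{-2}$.

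**Generation.** The prefix marginals $\nu_x(h)$ are computable in polynomial time. Let $\bar\nu(o\mid h)\propto\max\{\nu_x(ho),0\}$, taking the uniform distribution if all weights vanish. With $\alpha$ denoting the prefix marginals of $\pi^*(x)$, at each position we have

$$\sum_h\alpha(h)\,\mathrm{TV}\big(\pi^*(\cdot\mid x,h),\bar\nu(\cdot\mid h)\big)\le\sum_{h,o}|\alpha(ho)-\nu_x(ho)|\le\|\pi^*(x)-\nu_x\|_1 .$$

Set $\hat\pi(o\mid x,h)=(1-\theta)\bar\nu(o\mid h)+\theta/V$. For distributions $p,q$ with $q\ge\theta/V$,

$$\mathrm{KL}(p\Vert q)\le\sum_{p_o>q_o}(p_o-q_o)\Big(1+\ln\frac{p_o}{q_o}\Big)\le\Big(1+\ln\frac V\theta\Big)\mathrm{TV}(p,q).$$

The expected KL error is therefore at most $H(1+\ln(V/\theta))(3\theta+3S^{-2})\le\varepsilon/4$. Repetition and validation, as in Theorem 5, complete the proof. ∎

*Proof of Theorem 7.* We simulate the demonstrations and the judge. Let $w=\pi^*/\pi_0\le C$ on the support of $\pi_0$. For any $a,b$ in this support, we can estimate $\min\{w(a)/w(b),4C\}$ to additive error $\theta$. The cost is polynomial in the stated parameters and $1/\theta$, and logarithmic in the inverse failure probability:

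- In case (a), join $a$ to $b$ by at most $H$ single-token changes. Each win probability lies in $[1/(1+\Lambda),\Lambda/(1+\Lambda)]$, where the logit is $O(\Lambda)$-Lipschitz. The logits sum to $\gamma\ln(\pi^*(a)/\pi^*(b))$, and $\pi_0$ is known.
- In case (b), the quantity equals $\min\{(P/(1-P))^{1/\gamma},4C\}$ with $P=\mathbb P(a\succ b)$. This function of $P$ is $64C^2/\gamma$-Lipschitz.

Since $\mathbb E_{\pi_0}w=1$, we have $\pi_0(w\ge1/2)\ge1/(2C)$. Draw $O(C\ln(2/\delta))$ responses from $\pi_0$. Choose one of them, $b$, against which every estimated ratio is at most $3/2$. With high probability such a response exists and has $w(b)\ge1/4$. Then $w(a)/w(b)\le4C$ for every $a$.

Let $\varrho(a)\in[0,4C]$ be the estimate of this ratio, computed when first needed and then cached. At the cost of a factor $O(H\ln V)$ in the number of votes, all $V^H$ potential estimates are accurate simultaneously. Then $\|w(b)\pi_0\varrho-\pi^*\|_1\le C\theta$, so the distribution $\pi^\circ\propto\pi_0\varrho$ is within TV distance $C\theta$ of $\pi^*$.

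Comparing values of $\pi_0\varrho$ gives a $(C\theta,1/2)$-judge. Accepting $a\sim\pi_0$ with probability $\varrho(a)/(4C)$ samples $\pi^\circ$, with acceptance rate at least $1/(8C^2)$ when $C\theta\le1/2$.

Choose $C\theta$ below the tolerance $\tau$ of Theorem 5. For one basic run, also choose it below $1/100$ times the reciprocal of the number of demonstrations. The simulated demonstrations can then be coupled with true ones with probability $0.99$, so the run has error at most $\varepsilon/2$ with constant probability. Finally, since log-losses are at most $S^2$, taking $C\theta\le\varepsilon/(8S^2)$ lets us validate on samples from $\pi^\circ$ with bias at most $\varepsilon/8$. Repetition and validation give the claim.

For Theorem 6, apply the same simulation separately to each queried prompt. A union bound over all prompts costs another factor $O(H\ln V)$. ∎

### B.5 Proofs for Section 6

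*Proof of Proposition 8.* (i) For a secret $w\in\{0,1\}^{H-1}$, put $\chi(a)=(-1)^{a_H+\langle w,a_{<H}\rangle}$ and $\pi^*=2^{-H}(1+\chi/2)$. This model has rank at most two, and its samples are LPN examples.

For a labeled pair of uniform responses, the winner $a$ and loser $b$ have the following density relative to the uniform distribution:

$$2\,\mathbb P(a\succ b)=\tfrac12\big(1+\chi(a)/2\big)+\tfrac12\big(1-\chi(b)/2\big).$$

To simulate it, toss a fair coin. Either let $a$ be an LPN example and $b$ uniform, or let $a$ be uniform and $b$ an LPN example with its last bit flipped.

Since $\mathrm{KL}(\mathrm{Bern}(3/4)\Vert\mathrm{Bern}(1/2))>0.13$, a model with KL error $0.01$ predicts $\langle w,x\rangle$ on at least a $0.92$ fraction of inputs. Adding its predictions at a random $x$ and at $x\oplus e_i$ gives $w_i$ with probability at least $0.84$. Majority votes recover $w$.

(ii) For uniform $w\in\{0,1\}^H$, let $\nu_w$ have independent bits, each agreeing with $w$ with probability $2/3$. Let $\pi^*$ be the equal mixture of $\nu_w$ and the uniform distribution, and put $L=2^H\nu_w$. For each fixed $a$,

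$$\mathbb E_w\sqrt{L(a)}=\Big(\tfrac12\sqrt{4/3}+\tfrac12\sqrt{2/3}\Big)^H\le0.99^H .$$

Also $|\mathbb P(a\succ b)-1/2|\le\sqrt{L(a)}+\sqrt{L(b)}$. So the interaction can be coupled with one that uses fair coins, except with probability $2q\cdot0.99^H$. With fair coins, the output is independent of $w$ and gives the set $\{L\ge1\}$ expected mass at most $0.99^H$. On the other hand, $\nu_w(L<1)\le2^{-H}\sum_a\sqrt{L(a)}\le0.99^H$, so $\pi^*$ gives this set mass at least $(1-0.99^H)/2$. The bound follows.

(iii) Let $\pi_p=p\,\delta_{0^H}+(1-p)\,\mathrm{Unif}$. Take $\pi_0=\pi_{1/2}$ and $\pi^*\in\{\pi_{1/4},\pi_{3/4}\}$. Under both targets, $0^H$ wins each of its comparisons with probability at least $1-3\cdot2^{-H}$, and all other comparisons are fair coins. The laws of the two transcripts of $q$ queries are thus within TV distance $3q2^{-H}$. The targets are at TV distance $(1-2^{-H})/2$, so Le Cam's two-point bound gives the claim. ∎
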